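# Any r Columns Suffice: The Nyström Method on Truncated Gaussian Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method rebuilds a rank-$r$ matrix exactly once the sampled columns span its range, and existing guarantees bound the required sample in terms of coherence. These guarantees have been tested on rank-$r$ truncations of kernel matrices. We ask whether, for the Gaussian kernel, exact recovery of such a truncation depends on coherence at all, and show that it almost never does. If $n$ rational points avoid a single hypersurface of degree polynomial in $n$, then at every algebraic bandwidth all minors of the eigenvector matrix are nonzero. Any $r$ columns then recover the rank-$r$ truncation, for every $r$. An arbitrary dataset acquires this property with high probability when $O(\log n)$ random bits are appended to each point, and this order is optimal. We close with examples showing that such matrices can have nearly maximal coherence, which then limits recovery only in finite precision.

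## 1 Introduction

Kernel methods for regression, clustering and dimensionality reduction work with an $n\times n$ matrix that is often too large to store. The Nyström method replaces it by a low-rank matrix built from a few of its columns (Williams and Seeger, 2000). When the input has rank $r$, the replacement can be exact. Talwalkar and Rostamizadeh (2010) showed that $O(r\mu^2\log r)$ uniformly sampled columns suffice, where the coherence $\mu$ measures the largest entry of the eigenvectors. Gittens (2011) sharpened this by using the largest leverage score.

Talwalkar and Rostamizadeh tested their bound by truncating kernel matrices to rank $r=100$ and sampling columns of the truncations. On five datasets the error vanished at about $r$ columns, far earlier than the bound predicts. On the Abalone dataset, with an RBF kernel, the error persisted at $2r$ columns, which they attributed to high coherence. This raises a question that does not seem to have been studied: *can $r$ columns fail to recover the rank-$r$ truncation of a Gaussian kernel matrix, other than by coincidence?*

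Coincidences do occur. If $n-1$ of the points are equal and the last is different, the kernel matrix is

$$G=\begin{bmatrix}\mathbf 1\mathbf 1^\top&u\mathbf 1\\ u\mathbf 1^\top&1\end{bmatrix},\qquad 0<u<1. \tag{1}$$

It has rank two, and no sample that misses the last column recovers it. In general, $r$ columns fail exactly when an $r\times r$ minor of the eigenvector matrix vanishes.

For distinct points on a line this never happens, by total positivity (Gantmacher and Krein, 2002). That argument does not extend to the plane. The other classical result of this kind is Chebotarëv's theorem that a Fourier matrix of prime order has no zero minor (see Tao, 2005). Emmrich (2023) showed that the eigenvectors of a matrix share this property whenever its characteristic polynomial has a sufficiently large Galois group. He applied this to matrices with independent integer entries, through a theorem of Eberhard (2022) that assumes the extended Riemann hypothesis. Ferber *et al.* (2023) proved irreducibility for random symmetric sign matrices under the same hypothesis.

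For points drawn from a density, the off-diagonal kernel entries are almost surely algebraically independent, and Emmrich's criterion applies easily. Data are recorded with finitely many digits, however, and then all the entries are powers of one number. Toric Bertini theorems control such specializations outside a finite union of subgroups (Fuchs *et al.*, 2018), but they do not give bounds polynomial in $n$. A union bound over the exponentially many minors does not give them either.

Our main result is that, for rational data and algebraic bandwidths, all exceptions lie on one hypersurface of degree $n^{O(1)}$. It follows that any dataset in two or more dimensions, once perturbed by $O(\log n)$ random bits per point, has every truncation recoverable from any $r$ columns with high probability. The result assumes neither incoherence nor an unproved hypothesis, and no smaller number of columns is possible.

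The proof shows that a small Galois group forces a certain sum of products of eigenvalues to be a short exponential sum in the bandwidth. A single Wronskian detects all such sums at once. Counting the terms of an integer polynomial through its $\ell_2$ norm goes back at least to Ljunggren (1960), and Wronskians are a standard tool for short sums in function fields (Brownawell and Masser, 1986).

Section 2 fixes notation, and Section 3 proves the recovery theorems. Section 4 gives examples that explain the role of coherence and show why the hypotheses are needed.

## 2 Preliminaries

Let $G=V\Sigma V^\top$ be an $n\times n$ symmetric positive semidefinite matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. We write $V_r$ for the first $r$ columns of $V$ and $G_r=V_r\Sigma_rV_r^\top$ for the truncation of $G$. The submatrix of $V$ with rows $S$ and columns $J$ is $V_{S,J}$. The symmetric and alternating groups are $\mathrm{Sym}(n)$ and $\mathrm{Alt}(n)$. We assume $n\ge12$ unless stated otherwise, and all implied constants are absolute.

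### 2.1 Nyström method

Given an index set $S$, let $C$ hold the corresponding columns of $G_r$, and let $W$ be the corresponding principal submatrix. The Nyström approximation of $G_r$ is

$$\widetilde G=CW^+C^\top. \tag{2}$$

Suppose $\sigma_r>0$. Then $\widetilde G=G_r$ if $\operatorname{rank}(W)=r$ (Kumar *et al.*, 2009, Thm. 3), and otherwise $\widetilde G$ has too small a rank. Since $W=V_{S,[r]}\Sigma_rV_{S,[r]}^\top$, a set of $r$ columns gives exact recovery if and only if $\det V_{S,[r]}\ne0$.

### 2.2 Coherence and minors

The coherence of $V_r$ is $\mu(V_r)=\sqrt n\max_{i,j}|(V_r)_{ij}|$, which lies between $1$ and $\sqrt n$. We will compare it with the following property.

**Definition 1** (Chebotarëv property). *The matrix $G$ has the* Chebotarëv property *if its eigenvalues are positive and distinct and every square submatrix of $V$ is invertible.*

For such a matrix and every $r$, any sample containing $r$ distinct columns recovers $G_r$.

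### 2.3 Gaussian kernels

Let $x_1,\dots,x_n\in\mathbb R^d$. For each pair $e=\{i,j\}$ put $s_e=\|x_i-x_j\|^2$, and write $s=s(x)$ for the vector of these numbers. The kernel matrix with bandwidth parameter $\gamma>0$ has unit diagonal and off-diagonal entries $\exp(-\gamma s_e)$.

**Definition 2** (Free bandwidth). *Let $\Lambda$ be the additive group generated by the $s_e$. We call $\gamma$* free *if the numbers $\exp(-\gamma\omega)$, $\omega\in\Lambda$, are linearly independent over $\mathbb Q$.*

The Lindemann–Weierstrass theorem states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Thm. 1.4). So if the coordinates are algebraic, every algebraic $\gamma>0$ is free. For arbitrary real coordinates, all but countably many $\gamma$ are free, because each nontrivial rational combination is a nonzero entire function of $\gamma$.

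Finally, let $A(t)$ be the symmetric matrix with zero diagonal and off-diagonal entries $t_e$, and let $\chi(y)=\det(yI-A(t))$. Thus $G=I+A(\exp(-\gamma s))$, where the exponential acts entrywise.

## 3 Recovery from any r columns

We first reduce the Chebotarëv property to the action of a Galois group on sets of six eigenvalues. We then build a polynomial that certifies that this action is transitive, and show that it does not vanish identically on planar data.

### 3.1 Reduction to a Galois group

We begin with Emmrich's criterion and give its short proof in the form we need.

**Theorem 1** (Emmrich, 2023, Thm. 6). *Let $G$ be a real symmetric matrix with distinct eigenvalues, and let $\Gamma$ be the Galois group of its characteristic polynomial over the field generated by its entries. If $\Gamma$ is transitive on $r$-element sets of eigenvalues, then every $r\times r$ minor of $V$ is nonzero.*

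*Proof.* The projection onto the eigenvectors indexed by $J$ is

$$\Pi_J=\sum_{j\in J}\prod_{i\ne j}\frac{G-\sigma_iI}{\sigma_j-\sigma_i}.$$

Hence $\tau\in\Gamma$ maps $\Pi_J$ to $\Pi_{\tau J}$ entrywise. Fix $S$ with $|S|=r$. The numbers $\det(\Pi_J)_{S,S}=(\det V_{S,J})^2$, for $|J|=r$, are therefore conjugate to each other. They sum to one by the Cauchy–Binet formula, so none is zero. □

It is enough to check the case $r=6$.

**Theorem 2** (Livingstone and Wagner, 1965; Cameron, 1981). *For $n\ge12$, a subgroup of $\mathrm{Sym}(n)$ that is transitive on six-element sets is $6$-transitive. Every $6$-transitive subgroup contains $\mathrm{Alt}(n)$.*

The second assertion uses the classification of finite simple groups. Note that $\mathrm{Alt}(n)$ is transitive on $r$-element sets for every $r$.

### 3.2 A certificate for transitivity

Below, $I$ ranges over the six-element subsets of $[n]$, and $y^I=\prod_{i\in I}y_i$. Define

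$$\mathcal U=\Big\{\sum_Ic_Iy^I:\ c_I\in\mathbb Q,\ \sum_Ic_I=0\Big\}.$$

Fix a basis $f_1,\dots,f_M$ of $\mathcal U$, where $M=\binom n6-1$. Put $K=n^{18}$ and $L=M(K+1)\le n^{24}$.

**Lemma 1.** *There is a polynomial $\Phi\in\mathbb Q[s,t]$ with the following properties.*

*(a) It is homogeneous of degree $2T$ in $s$ and of degree $D$ in $t$, where $T\le n^{48}$ and $n^2\le D\le n^{51}$. It is divisible by the discriminant of $\chi$.*

*(b) Let $(\mathbb K,\partial)$ be a differential field of characteristic zero. Let $s_e,t_e\in\mathbb K$ satisfy $\partial s_e=0$ and $\partial t_e=-s_et_e$, and suppose $\chi$ has distinct roots $\lambda_1,\dots,\lambda_n\in\mathbb K$. Then $\Phi(s,t)\neq0$ if and only if the elements*

$$\partial^a\big(f_b(\lambda)\big),\qquad 0\le a\le K,\quad 1\le b\le M, \tag{3}$$

*are linearly independent over the constants of $\mathbb K$.*

*Proof.* Let $\Delta=\prod_{i<j}(y_i-y_j)$. Define a derivation on $\mathbb Q[s,t,y_1,\dots,y_n][1/\Delta]$ by

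$$\partial s_e=0,\qquad \partial t_e=-s_et_e,\qquad \partial y_i=-\frac{\dot\chi(y_i)}{\prod_{j\ne i}(y_i-y_j)}, \tag{4}$$

where $\dot\chi$ is obtained by applying $\partial$ to the coefficients of $\chi$. This derivation commutes with permutations of the $y_i$. It preserves the total degree in $(t,y)$ and raises the degree in $s$ by one. Also, $\Delta\partial$ maps polynomials to polynomials. The identity

$$\partial(g\Delta^{-2j})=\Delta^{-2j-2}\big(\Delta^2\partial g-2jg\,\Delta\partial\Delta\big)$$

then shows by induction that $\Delta^{2j}\partial^jf_b$ is a polynomial.

Let $w$ be the Wronskian of the $L$ elements $\partial^af_b$, that is, the determinant with entry $\partial^{a+c}f_b$ in row $c\in\{0,\dots,L-1\}$ and column $(a,b)$. Each term of this determinant contains

$$T=\binom L2+M\binom{K+1}2\le L^2$$

derivatives, so $\Delta^{2T}w$ is a polynomial. A permutation acts on $\mathcal U$ with determinant $\pm1$, and hence multiplies $w$ by $\pm1$.

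Thus $\Delta^2$ and $(\Delta^{2T}w)^2$ are both symmetric in $y$. Express them through the elementary symmetric functions, and substitute the corresponding signed coefficients of $\chi$. Let $\Phi$ be the product of the two results. Then (a) holds with $D=12L+(2T+1)n(n-1)$.

In the setting of (b), differentiating $\chi(\lambda_i)=0$ shows that the $\lambda_i$ satisfy (4). Hence $\Phi(s,t)$ equals $\Delta(\lambda)^{4T+2}$ times the squared Wronskian of (3). In a differential field, a Wronskian vanishes exactly when its arguments are linearly dependent over the constants (Kaplansky, 1957). □

For real $s$, define the entire function

$$\phi_s(z)=\Phi\big(s,\exp(-zs)\big). \tag{5}$$

**Lemma 2.** *Suppose $\phi_s\not\equiv0$ and $\gamma$ is free. Then $G$ has distinct eigenvalues, and its Galois group $\Gamma$ is transitive on six-element sets.*

*Proof.* Let $\omega_1,\dots,\omega_\rho$ be a $\mathbb Z$-basis of $\Lambda$, and put $q_a(z)=\exp(-z\omega_a)$. Each entry $\exp(-zs_e)$ is a Laurent monomial $t_e(q)$ evaluated at $q(z)$. Since $\gamma$ is free, an integer Laurent polynomial that vanishes at $q(\gamma)$ is zero. So $\mathbb Z[q(\gamma)^{\pm1}]$ is a Laurent polynomial ring, and in particular is integrally closed. Its fraction field is the field generated by the entries of $G$.

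If the discriminant of $\chi$ vanished at $q(\gamma)$, it would vanish for all $q$, giving $\phi_s\equiv0$. The eigenvalues $\lambda_i(z)$ of $A(\exp(-zs))$ are therefore distinct and analytic on a disc around $\gamma$.

Suppose $\Gamma$ has an orbit $\mathcal O$ of six-element sets with $|\mathcal O|<\binom n6$. The sum $\sum_{I\in\mathcal O}\lambda(\gamma)^I$ is fixed by $\Gamma$ and integral over $\mathbb Z[q(\gamma)^{\pm1}]$. It therefore equals $h(q(\gamma))$ for some integer Laurent polynomial $h$. Consider

$$\prod_{|\mathcal F|=|\mathcal O|}\Big(h(q)-\sum_{I\in\mathcal F}\lambda^I\Big), \tag{6}$$

where $\mathcal F$ ranges over families of six-element sets and $\lambda$ lists the eigenvalues of $A(t(q))$. By symmetry in $\lambda$, this is an integer Laurent polynomial in $q$. It vanishes at $q(\gamma)$, so it vanishes identically.

We first use this on the torus $|q_1|=\dots=|q_\rho|=1$. There $|t_e|=1$, so Schur's inequality gives $\sum_i|\lambda_i|^2\le\|A\|_F^2\le n^2$. Some factor of (6) vanishes at each point, and hence

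$$|h(q)|\le\sum_I|\lambda^I|\le\frac1{6!}\Big(\sum_i|\lambda_i|\Big)^6\le\frac{n^9}{720}. \tag{7}$$

The coefficients of $h$ are integers, so by Parseval's identity it has at most $K/2$ nonzero terms. The same bound holds for $\sum_I\lambda^I$, which is a coefficient of $\chi$.

We next use (6) on the disc around $\gamma$. Its factors are analytic in $z$, so one of them vanishes identically. For the corresponding family $\mathcal F$, let

$$f=\sum_{I\in\mathcal F}y^I-\frac{|\mathcal F|}{\binom n6}\sum_Iy^I.$$

This is a nonzero element of $\mathcal U$, and $f(\lambda(z))$ is a linear combination of at most $K$ exponentials. It is therefore annihilated by a monic polynomial in $d/dz$ of degree at most $K$. This is a nontrivial linear dependence among the elements (3). Lemma 1, applied to the meromorphic functions on the disc, gives $\phi_s\equiv0$, a contradiction. □

### 3.3 Nonvanishing of the certificate

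We now need one planar dataset, with rational coordinates of polynomial size, for which $\phi_s\not\equiv0$. Knowing that $\Phi\ne0$ would not be enough. There are $2^{\binom n2}$ multilinear monomials in $t$, whereas vanishing at all bandwidths on every dataset from a planar grid of polynomial size imposes only $2^{O(n\log n)}$ linear conditions.

We therefore work with a strip of triangles, whose $2n-3$ edge lengths can be varied independently. Its edge set is

$$H=\{\{i,j\}:1\le|i-j|\le2\}.$$

In the next two lemmas, $t_e$ is an indeterminate for $e\in H$, and $t_e=0$ for $e\notin H$.

**Lemma 3.** *For $n\ge3$, the polynomial $\chi$ has distinct roots and Galois group $\mathrm{Sym}(n)$ over $\mathbb C(t)$.*

*Proof.* We use the specialization principle: if setting some variables to zero leaves the roots of a monic polynomial distinct, then the Galois group of the result embeds in the original one as a permutation group (Lang, 2002, Ch. VII, §2).

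For $n=3$, setting $t_{13}=0$ gives $y(y^2-t_{12}^2-t_{23}^2)$, with group $\mathrm{Sym}(2)$. For $n>3$, setting $t_{n-2,n}=t_{n-1,n}=0$ gives $y$ times the polynomial for $n-1$. By induction the latter is irreducible with group $\mathrm{Sym}(n-1)$. In both cases the roots are distinct and the Galois group contains the full stabilizer of a root. So either the group is $\mathrm{Sym}(n)$, or $\chi$ has exactly one root $\ell$ in $\mathbb C(t)$.

Such a root is a polynomial because $\chi$ is monic, and it is a linear form because $|\ell(t)|\le\|A(t)\|_F$. Changing the signs of all $t_e$ at one vertex preserves $\chi$, so by uniqueness it preserves $\ell$. This forces $\ell=0$, and hence $\det A(t)\equiv0$.

To see that this is impossible, split $[n]$ into consecutive pairs and at most one consecutive triple. Put $t_e=1$ within the parts and $t_e=0$ elsewhere. The determinant is then $\pm1$ or $\pm2$. □

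**Lemma 4.** *If $s$ is real and the numbers $s_e$, $e\in H$, are linearly independent over $\mathbb Q$, then $\Phi(s,t)\ne0$ in $\mathbb C[t]$.*

*Proof.* Let $\mathbb K$ be the splitting field of $\chi$ over $\mathbb C(t)$. The $\mathbb C$-linear derivation $\partial t_e=-s_et_e$ extends uniquely to $\mathbb K$, so it commutes with the Galois group $\mathrm{Sym}(n)$. We verify the condition of Lemma 1(b) in three steps.

*The constants of $\mathbb K$ are $\mathbb C$.* Let $u/v\in\mathbb C(t)$ be a nonzero constant in lowest terms. Then $v\,\partial u=u\,\partial v$, so $u$ divides $\partial u$. Comparing degrees gives $\partial u=\omega u$ and $\partial v=\omega v$ for some $\omega\in\mathbb C$. The monomials are eigenvectors of $\partial$ with distinct eigenvalues, so $u/v\in\mathbb C$. If an element of $\mathbb K$ is constant, then so are its conjugates and the coefficients of its minimal polynomial. It therefore lies in $\mathbb C$.

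*If $f\in\mathcal U\otimes\mathbb C$ is nonzero, then $f(\lambda)\ne0$.* We first show that $p(\lambda)\ne0$ for every nonzero multilinear polynomial $p$ that omits some variable $y_j$. This is clear for constants. Otherwise write $p=y_ip_1+p_0$, where $p_1\ne0$ and both $p_0$ and $p_1$ omit $y_i$ and $y_j$. If $p(\lambda)=0$, applying the transposition $(i\,j)$ and subtracting gives $(\lambda_i-\lambda_j)p_1(\lambda)=0$. This is impossible by induction on the degree.

Now suppose $f(\lambda)=0$. For each transposition we have $f-(i\,j)f=(y_i-y_j)p$, where $p$ is multilinear and omits $y_j$. Then $p(\lambda)=0$, so $p=0$. Hence $f$ is symmetric. Its coefficients sum to zero, so $f=0$.

*The elements (3) are independent.* A matrix commuting with the action of $\mathrm{Sym}(n)$ on six-element sets has entries depending only on $|I\cap I'|$. These matrices are symmetric and form an algebra, so they commute. Consequently $\mathcal U\otimes\mathbb C$ is a sum of pairwise nonisomorphic irreducible representations.

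Independence of (3) does not depend on the basis, so take $(f_b)$ adapted to this decomposition. By Wedderburn's theorem, the group algebra realizes every block diagonal map. In particular, for each $b$ it has an element that fixes $f_b$ and annihilates the other basis vectors.

Suppose $\sum_bp_b(\partial)f_b(\lambda)=0$, where the $p_b$ are complex polynomials and some $p_b\ne0$. Applying the element just described gives $p_b(\partial)f_b(\lambda)=0$. Apply the linear factors of $p_b(\partial)$ to $f_b(\lambda)\ne0$ one at a time, and stop just before reaching zero. This produces an element

$$g=p(\partial)f_b(\lambda)\ne0\qquad\text{with}\qquad\partial g=\omega g,\quad\omega\in\mathbb C.$$

For each permutation $\tau$, the quotient $\tau g/g$ is a constant. Thus $\tau\mapsto\tau g/g$ is a homomorphism to $\mathbb C^\times$, and $\mathrm{Alt}(n)$ fixes $g$. But the average of $f_b$ over $\mathrm{Alt}(n)$ is zero, because this group is transitive on six-element sets. Averaging the formula for $g$ gives $g=0$, a contradiction. □

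The next proof uses the isolation argument of Mulmuley *et al.* (1987), in the form given by Klivans and Spielman (2001).

**Lemma 5.** *There are an integer $B=O(n^{202})$ and points $x_1,\dots,x_n\in B^{-1}\mathbb Z^2$, with all $s_e\le n^2$, such that $\phi_{s(x)}\not\equiv0$.*

*Proof.* Start from the equilateral strip $\bar x_i=(i/2,(-1)^i\sqrt3/4)$. It has $s_e=1$ on $H$ and $s_e\ge3$ elsewhere.

For small $\eta$, any prescribed values $s_e\in[1,1+\eta]$ on $H$ can be realized by gluing triangles one at a time, oriented as in $\bar x$. Each angle changes by $O(\eta)$, so each edge turns by $O(n\eta)$ and each point moves by $O(n^2\eta)$. Fix $\eta=c/D$, with an absolute constant $c\le1/4$ small enough that no point moves by more than $1/20$.

Write $\Phi=\sum_mc_m(s)t^m$, where each exponent vector $m$ has sum $D$. Then

$$\phi_s(z)=\sum_mc_m(s)\exp(-z\langle m,s\rangle). \tag{8}$$

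Let $\mathcal M$ be the set of $m$ supported on $H$ for which $c_m(s(x))$ is a nonzero polynomial in the planar coordinates $x$. Prescribing rationally independent values on $H$ and applying Lemma 4 shows that $\mathcal M$ is nonempty.

Let $R=2nD$, and draw weights $w_e$, $e\in H$, independently and uniformly from $[R]$. As a function of one weight $w_e$, the quantity $\min_{m\in\mathcal M}\langle m,w\rangle$ is concave and piecewise linear, with slopes in $\{0,\dots,D\}$. It has at most $D$ corners, and two minimizers can differ in coordinate $e$ only at a corner. A tie therefore has probability at most $(2n-3)D/R<1$. Fix weights with a unique minimizer $m^*$.

Put $\varepsilon=\eta/R$, and let $x^*$ be the strip with $s_e=1+\varepsilon w_e$ on $H$. Let $x$ be any configuration whose coordinates are within $\theta=\varepsilon/(100D)$ of those of $x^*$. On $H$, each $s_e$ changes by at most $10\theta$ and remains at least $1$. Off $H$, we have $2\le s_e\le n^2$. We compare the exponents in (8) at $s=s(x)$.

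- For $m\in\mathcal M\setminus\{m^*\}$, we have $\langle m,s\rangle-\langle m^*,s\rangle\ge\varepsilon-20D\theta>0$.
- If $m$ is not supported on $H$, then $\langle m,s\rangle\ge D+1$, whereas $\langle m^*,s\rangle\le D+c+\varepsilon/10<D+1$.
- Every other $m\neq m^*$ has $c_m(s)=0$.

So the term of $m^*$ cannot cancel, and $\phi_{s(x)}\not\equiv0$ whenever $c_{m^*}(s(x))\ne0$. This coefficient is a nonzero polynomial of degree $4T$ in $x$. With $B=\lceil(4T+1)/\theta\rceil$, each coordinate has more than $4T$ admissible values in $B^{-1}\mathbb Z$, so the polynomial is nonzero at some grid point. Finally, $B=O(nTD^3)=O(n^{202})$. □

### 3.4 Recovery bound

We can now answer the question posed in Section 1.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every $n\ge12$, there is a homogeneous polynomial $P_n\in\mathbb Q[s]$ of degree at most $n^{c_0}$ with the following properties.*

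*(a) $P_n(s(x))$ is not identically zero on planar configurations.*

*(b) If $x_1,\dots,x_n\in\mathbb R^d$ satisfy $P_n(s(x))\ne0$ and $\gamma>0$ is free, then the Galois group of the kernel matrix $G$ contains $\mathrm{Alt}(n)$, and $G$ has the Chebotarëv property. In particular, for every $r$ and every sample of $r$ distinct columns of $G_r$,*

$$\|G_r-\widetilde G\|=0. \tag{9}$$

*If the coordinates are algebraic, (b) applies to every algebraic $\gamma>0$.*

*Proof.* For the points of Lemma 5, $\phi_s$ is a nonzero polynomial in $\exp(-z/B^2)$ of degree at most $DB^2n^2$. Its order of vanishing $j$ at $z=0$ is at most this degree. Define

$$P_n(s)=\phi_s^{(j)}(0)=\sum_mc_m(s)\,(-\langle m,s\rangle)^j.$$

This polynomial is homogeneous of degree $2T+j=O(n^{457})$. It is nonzero at the points of Lemma 5, which proves (a).

If $P_n(s)\ne0$, then $\phi_s\not\equiv0$. Lemma 2 and Theorem 2 show that the eigenvalues are distinct and that $\Gamma\supseteq\mathrm{Alt}(n)$. The characteristic polynomial is then irreducible, so zero is not an eigenvalue of the positive semidefinite matrix $G$. Theorem 1 gives the Chebotarëv property, and Section 2.1 gives (9). □

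The degree bound shows that little randomness is needed to reach this situation from any starting point.

**Theorem 4.** *Let $x_1,\dots,x_n\in\mathbb Q^d$ be arbitrary, with $n\geq 12$ and $d\ge2$, and let $\beta>0$ be rational. Add independent uniform elements of $\{\beta,2\beta,\dots,N\beta\}$ to the first two coordinates of each point. If*

$$N\ge2n^{c_0}/\delta, \tag{10}$$

*then with probability at least $1-\delta$, the perturbed kernel matrix has the Chebotarëv property for all algebraic $\gamma>0$ simultaneously.*

*Proof.* The squared distances have the form $b+s(u)$, where $u$ collects the first two coordinates and $b$ is fixed. Since $P_n$ is homogeneous, the part of $P_n(b+s(u))$ of highest degree in $u$ is $P_n(s(u))$. This is nonzero by Theorem 3(a).

A nonzero polynomial of degree $k$ vanishes on at most a fraction $k/N$ of a product of $N$-element sets (Schwartz, 1980). Here $k\le2n^{c_0}$, and Theorem 3(b) completes the proof. □

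The step $\beta$ may be arbitrarily small, and the bandwidth, the rank and the columns may all be chosen after seeing the data. If columns are drawn uniformly with replacement, $r$ draws are distinct with probability at least $1-r^2/(2n)$. So exactly $r$ draws suffice with high probability when $r=o(\sqrt n)$.

## 4 Examples

Section 4.1 relates our results to coherence. Sections 4.2 and 4.3 examine the amount of randomness and the condition on the bandwidth.

### 4.1 Coherence and precision

The Chebotarëv property is compatible with nearly maximal coherence. Take $\gamma=1$ in example (1) and move the last point far away. As $u\to0$, the second eigenvalue is simple and its eigenvector tends to the last coordinate vector. Given $\varepsilon>0$, we can therefore fix a configuration in whose neighborhood $\mu(V_r)>\sqrt n-\varepsilon$ for all $r\ge2$. That neighborhood contains rational planar configurations with $P_n\ne0$. For these, the coherence bound asks for more than $n$ columns, yet any $r$ columns suffice.

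High coherence does matter in finite precision. Let $v^\top$ be the row of $V_r$ containing its largest entry in absolute value, and suppose $S$ misses this row. Then $V_{S,[r]}^\top V_{S,[r]}\preceq I-vv^\top$, so

$$\sigma_r(W)\le\sigma_1(1-\|v\|^2)\le\sigma_1\big(1-\mu^2(V_r)/n\big). \tag{11}$$

A numerical pseudo-inverse discards eigenvalues below some tolerance. If the right side of (11) is below that tolerance, the computed approximation has rank less than $r$, and its error is at least $\sigma_r$. A nonzero error in a floating point experiment therefore does not show that exact recovery fails.

### 4.2 Number of random bits

For fixed $\delta$, Theorem 4 uses $2\log_2N=O(\log n)$ random bits per point. This order cannot be reduced. If the original points all coincide, the perturbed points are distinct with probability at most $\exp(-\binom n2/N^2)$. Two equal points make $G$ singular and give two equal columns in every truncation. Success with constant probability therefore requires $N=\Omega(n)$.

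### 4.3 Exceptional bandwidths

Theorem 3 cannot hold for all real bandwidths. We exhibit an open set of planar datasets, each of which loses the Chebotarëv property at some $\gamma$.

Place groups of $a>b>c\ge1$ points at the vertices $X,Y,Z$ of a triangle with $|XY|=\varepsilon$ and $|XZ|=|YZ|=1$. Pick one point from each group, and consider the three ratios $V_{i2}/V_{i1}$, taking the first eigenvector to be positive.

First let $\gamma=1$ and $\varepsilon\to0$. The matrix tends to one of rank two, with simple nonzero eigenvalues. The ratios at $X$ and $Y$ have a common limit, which differs from the limit at $Z$. Fix a small $\varepsilon$, so that the ratio at $Z$ lies strictly outside the interval spanned by the other two.

Now let $\gamma\to\infty$. The values of the leading eigenvectors on the three groups form eigenvectors of

$$\begin{bmatrix}a&bu&cw\\ au&b&cw\\ aw&bw&c\end{bmatrix},\qquad u=\exp(-\gamma\varepsilon^2),\quad w=\exp(-\gamma).$$

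After scaling, the first two tend to $(1,0,0)$ and $(0,1,0)$. The last row shows that their third entries are asymptotic to $aw/(a-c)$ and $bw/(b-c)$. So the ratios at $X$, $Z$ and $Y$ tend to zero, a positive constant and infinity, respectively. At some large $\gamma_1$, the ratio at $Z$ lies strictly between the other two.

Both orderings persist for all nearby datasets. Suppose such a dataset had the Chebotarëv property throughout $[1,\gamma_1]$. Its eigenvectors could then be chosen continuously, and the three ratios would stay distinct, since equal ratios give a zero $2\times2$ minor. Their order could not change, a contradiction.

## 5 Conclusion and future work

We have shown that exact Nyström recovery of a truncated Gaussian kernel matrix does not require incoherence. For rational data outside one hypersurface of polynomial degree, and at every algebraic bandwidth, any $r$ columns recover the rank-$r$ truncation. Logarithmically many random bits per point move any dataset off this hypersurface with high probability.

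These results concern exact arithmetic and give no useful lower bound on the minors. The exponent $c_0$ is also far too large to cover the precision at which data are usually stored, and we have not determined whether the Abalone matrix itself has the Chebotarëv property. Reducing the exponent is a natural next step. Another is to treat linear kernels on integer data, where the entries are rational and the transcendence argument is unavailable.
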